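# Robust maximum weighted independent-set problems on graphs with forbidden induced subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when an algorithm for the maximum weighted independent-set problem can be turned into an algorithm for its robust version with a constant number of scenarios. For the absolute robustness criterion, we classify all graph classes defined by finitely many forbidden induced subgraphs. If a disjoint union of paths and subdivided claws is forbidden, a randomized reduction preserves every approximation ratio up to a factor $1-\varepsilon$. If a forest is forbidden, the ratio is preserved up to a constant that depends on the forest and on the number of scenarios. Both reductions take quasi-polynomial time, and polynomial time if a blow-up of a split graph is also excluded. Unless SAT has randomized subexponential-time algorithms, both conditions are necessary, even for bipartite graphs and two scenarios. The first reduction applies more generally whenever the bipartite induced subgraphs exclude a fixed induced minor. Under the same hypothesis, the first condition also determines when an exact algorithm yields an additive approximation scheme for the min-max regret criterion.

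**Keywords:** combinatorial problems; approximation algorithms; robust optimization; independent set; forbidden induced subgraphs.

## 1 Introduction

The maximum weighted independent-set problem (MWIS) can be solved or approximated on many graph classes, by methods as different as dynamic programming, augmenting paths and semidefinite programming. When the weights are uncertain, a standard model lists a set of scenarios and asks for one solution that performs well in all of them [1, 17]. One would then like to reuse the algorithm for the deterministic problem. Optimizing the average scenario gives no guarantee, because the result may have weight zero in some scenario. Repeated calls give a probability distribution over solutions that is good in expectation in every scenario [14], but each solution in its support may still be poor.

Our starting point is the article of Talla Nobibon and Leus [23] on interval graphs. They show that robust MWIS is NP-hard with two scenarios, and that it is solvable in pseudo-polynomial time for any constant number of scenarios. Kasperski and Zieliński [13] show that the absolute robustness version cannot be approximated at all when the number of scenarios is unbounded, unless P = NP. We therefore keep this number constant and ask *on which graph classes the robust problem is as easy to approximate as the deterministic one*.

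The earlier positive results that we know depend on a particular algorithm or structure. On several classes, an independent set of prescribed weight can be found in pseudo-polynomial time [19], which gives an approximation scheme for several objectives [21]. This route already fails on bipartite graphs [19]. For matchings, approximation schemes are obtained by merging solutions along alternating paths [7, 10].

We answer the question for every class defined by a finite family $\mathcal F$ of forbidden induced subgraphs. The table gives the factor by which the approximation ratio changes when an arbitrary MWIS algorithm is used as a subroutine.

| The family $\mathcal F$ contains | Factor attainable in quasi-polynomial time |
|---|---|
| a disjoint union of paths and subdivided claws | $1-\varepsilon$ for every $\varepsilon>0$ (randomized) |
| a forest, but none of the above kind | a constant, but not every $1-\varepsilon$ |
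| no forest | no constant |

The negative statements assume that SAT has no randomized subexponential-time algorithm. The reductions run in polynomial time if the class also excludes a blow-up of a split graph, for instance a clique, a star or a complete bipartite graph.

The first row extends to all graphs whose bipartite induced subgraphs exclude a fixed induced minor. As a result, the scheme of Bonnet and Chang [5] for induced-minor-free graphs and the $O(\log\log n)$-approximation for rectangles [6] both have robust counterparts for a constant number of scenarios.

The reduction first computes a constant number of independent sets that are good on average and have few edges between them. This step uses the heavy-vertex sampling of Chudnovsky et al. [8], the double sampling of Haussler and Welzl [12], and Blackwell's approachability argument [4]. The sets are then combined. For the first row we merge them in pairs, as is done for matchings, using the separator theorem of Korhonen and Lokshtanov [16]. For the second row we need an algorithmic form of an existence theorem of Scott, Seymour and Spirkl [22], which we prove.

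Section 2 gives the definitions. Section 3 treats the absolute robustness criterion, Section 4 treats the min-max regret criterion, and Section 5 concludes.

## 2 Definitions and problem statement

Let $G=(V,E)$ be a graph with $n$ vertices. For $X\subseteq V$, let $N(X)$ be the set of vertices with a neighbor in $X$, and let $N[X]=X\cup N(X)$. Two disjoint sets are *anticomplete* if no edge joins them, and *complete* if all possible edges do. For non-negative functions $\mu,\nu$ on $V$, we write
$$\mu(X)=\sum_{v\in X}\mu(v),\qquad e(\mu,\nu)=\sum_{v\in V}\mu(v)\,\nu(N(v))=e(\nu,\mu).$$

A graph is *$H$-free* if it has no induced subgraph isomorphic to $H$, and *$\mathcal F$-free* if it is $H$-free for all $H\in\mathcal F$. It has $H$ as an *induced minor* if it contains disjoint connected *branch sets*, one per vertex of $H$, such that two of them are joined by an edge exactly when the corresponding vertices are adjacent.

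A *tripod forest* is a graph whose components are paths or subdivisions of the claw $K_{1,3}$. A *split graph* is a graph whose vertices can be partitioned into a clique and an independent set. A *blow-up* replaces each vertex by one or more pairwise non-adjacent copies with the same neighbors. A *thick split graph* is a blow-up of a split graph.

Let $S$ be a set of $k$ scenarios, where $k$ is a constant. Scenario $s$ assigns non-negative integer weights $w^s$ to the vertices. Let $K$ be the set of independent sets of $G$, let $F_s(X)=w^s(X)$, and let $F_s^*=\max_{X\in K}F_s(X)$. As in [23], the two problems are
$$\text{(AbRMWIS)}\quad \max_{X\in K}\min_{s\in S}F_s(X),\qquad\qquad \text{(ReRMWIS)}\quad \min_{X\in K}\max_{s\in S}\big(F_s^*-F_s(X)\big).$$

An *$\alpha$-oracle* for $G$ takes non-negative vertex weights and returns an independent set of at least $\alpha$ times the maximum weight. The rational number $\alpha\in(0,1]$ is known and may depend on $G$. By using zero weights, we can apply the oracle to induced subgraphs. An oracle call counts as one step.

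A list of independent sets is a *$c$-cover* if for every $X\in K$ it contains a set $Z$ with $F_s(Z)\ge cF_s(X)$ for all $s\in S$. The best member of a $c$-cover approximates AbRMWIS with ratio $c$.

*Quasi-polynomial time* means $\exp(O(\log^a x))$ for input length $x$ and a constant $a$. In a quasi-polynomial approximation scheme, $a$ is independent of the accuracy. Our lower bounds apply to randomized algorithms and use the following assumption, which is implied by the randomized exponential time hypothesis.

> **Hypothesis A.** For some $\xi>0$, no bounded-error randomized algorithm decides the satisfiability of formulas $\varphi$ in time $2^{O(|\varphi|^\xi)}$.

## 3 Absolute robustness

This section proves the following three theorems. Running times omit a factor polynomial in the input length.

**Theorem 1.** *Fix a graph $H$, the number $k$ of scenarios and $\varepsilon>0$. Suppose that no bipartite induced subgraph of $G$ has $H$ as an induced minor. Given an $\alpha$-oracle, a randomized algorithm computes a $(1-\varepsilon)\alpha$-cover in time $n^{O(\log n)}$. The time is polynomial if $G$ also excludes a fixed thick split graph as an induced subgraph.*

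**Theorem 2.** *For every forest $H$ there is a constant $c_H>0$ such that, for fixed $k$, a $c_H^{\,k}\alpha$-cover of an $H$-free graph $G$ can be computed from an $\alpha$-oracle in time $n^{O(\log n)}$. The time is polynomial if $G$ also excludes a fixed thick split graph as an induced subgraph.*

**Theorem 3.** *Fix a finite family $\mathcal F$ and $k\ge2$. Consider AbRMWIS on $\mathcal F$-free graphs with an $\alpha$-oracle, and assume Hypothesis A. In randomized quasi-polynomial time:*

1. *there is a scheme attaining ratio $(1-\varepsilon)\alpha$ for every $\varepsilon>0$ if and only if $\mathcal F$ contains a tripod forest;*
2. *ratio $c\alpha$ is attainable for some constant $c>0$ if and only if $\mathcal F$ contains a forest.*

*The "if" parts are unconditional. The "only if" parts hold for bipartite graphs and two scenarios.*

### 3.1 Hardness

We reduce from the following promise problem, in which $d$ is a constant.

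> **Instance:** A set $\Omega$ of even size and a multiset $\mathcal Q$ of $d$-element subsets of $\Omega$. For $T\subseteq\Omega$, let $P(T)$ be the fraction of members of $\mathcal Q$ contained in $T$.
> **Question:** Is $P(T)\ge 1.5\cdot2^{-d}$ for some $T$ of size $|\Omega|/2$ (YES), or is $|P(T)-2^{-d}|\le2^{-20d}$ for every $T$ of that size (NO)?

Khot's quasi-random PCP theorem [15] gives, for every $\xi>0$, a constant $d\ge2$ and a randomized reduction from SAT to this problem in time $2^{O(|\varphi|^\xi)}$. His YES bound is $(1-O(1/d))2^{-d+1}$, and $d$ may be taken large. Under Hypothesis A, the problem therefore has no quasi-polynomial algorithm whose exponent $a$ is independent of $d$. We may assume that $|\Omega|$ is large in terms of $d$, since small instances can be solved by enumeration.

We first extend the NO bound to sets of all sizes. A similar extension, followed by a graph product, is used in [3].

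**Lemma 1.** *In a NO instance, every $T\subseteq\Omega$ with $|T|=\beta|\Omega|$ satisfies $P(T)\le\beta^d+2^{-17d}$.*

**Proof:** Assume $\beta>0$. Put $g=\mathbf 1_T-\beta$, and let $p(t)$ be the average of $\prod_{i\in Q}(1+tg(i))$ over $Q\in\mathcal Q$. For $|t|\le1$, select each $i\in\Omega$ independently with probability $(1+tg(i))/2$. The selected set has expected size $|\Omega|/2$ and expected $P$-value $2^{-d}p(t)$.

Correct the size to $|\Omega|/2$ by adding or removing uniformly random elements. Each element is affected with probability $O(|\Omega|^{-1/2})$, so $|p(t)-1|\le2^{-18d}$ on $[-1,1]$. Chebyshev's bound for polynomials of degree at most $d$ gives $|p(t)-1|\le2^{-18d}(2t)^d$ for $t\ge1$. The lemma follows because $P(T)=\beta^dp(1/\beta)$. □

**Proposition 1.** *Assume Hypothesis A and fix $h$. AbRMWIS with two scenarios has no constant-ratio quasi-polynomial algorithm on bipartite graphs without cycles of length at most $h$.*

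**Proof:** Fix a large even integer $j$. Build a bipartite graph with left side $(\Omega^d)^j$ and right side $\mathcal Q^j$. Join $(a_1,\dots,a_j)$ to $(Q_1,\dots,Q_j)$ if, for some $i$, an entry of $a_i$ belongs to $Q_i$. Scenario 1 spreads total weight $2^{dj}$ uniformly over the left side. Scenario 2 spreads total weight $(2^d/1.5)^j$ uniformly over the right side. Here and below, rational weights can be scaled to integers.

In a YES instance, take the left vertices with all entries outside $T$ and the right vertices with all $Q_i\subseteq T$. This independent set has value at least 1.

In a NO instance, consider any independent set $X$. Let $T_i$ be the union of the $i$-th coordinates of its right vertices, and let $\beta_i=|T_i|/|\Omega|$. By Lemma 1,
$$F_1(X)F_2(X)\le\prod_{i=1}^j\frac{4^d}{1.5}(1-\beta_i)^d\big(\beta_i^d+2^{-17d}\big)\le(3/4)^j.$$
The optimal value is thus at most $\tau=(3/4)^{j/2}$.

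We remove short cycles by a standard random blow-up (compare [20]). Let $n_0$ be the number of vertices, and put
$$\theta=\tau2^{-dj},\qquad D=\lceil3/\theta^2\rceil,\qquad R=200h(n_0D)^h.$$
Replace each vertex by $R$ copies that share its weights equally. Join copies of adjacent vertices independently with probability $D/R$.

Except with probability at most $n_0^24^Re^{-3R}$, any $\theta R$ or more copies of a vertex have an edge to any $\theta R$ or more copies of each of its neighbors. The expected number of cycles of length at most $h$ is at most $h(n_0D)^h$. With probability at least $0.99$ there are at most $R/2$ of them, and we delete one vertex from each.

Every vertex keeps at least half of its copies, so a YES instance has value at least $1/2$. For any independent set of the new graph, the original vertices with at least $\theta R$ selected copies are independent. A NO instance therefore has value at most $\tau+\theta2^{dj}=2\tau$. The construction takes polynomial time for fixed $d,j,h$, and $\tau$ can be made arbitrarily small. □

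**Proposition 2.** *Assume Hypothesis A and fix $h$. AbRMWIS with two scenarios has no quasi-polynomial approximation scheme on bipartite graphs in which every induced subgraph with at most $h$ vertices is a tripod forest.*

**Proof:** Constants in this proof depend on $d$ and $h$. Replace $\mathcal Q$ by $\Theta(|\Omega|)$ independent samples. By Hoeffding's inequality and a union bound, with high probability no value $P(T)$ changes by more than $2^{-17d}$.

Take the incidence graph of $\Omega$ and the sample. Scenario 1 spreads weight 2 uniformly over $\Omega$, and scenario 2 spreads weight $2^d/1.4$ uniformly over the sample. A YES instance has value at least 1.

In a NO instance, suppose that an independent set $X$ has $F_1(X)\ge1-1/(10d)$. Then $\Omega\setminus X$ has density at most $(1+1/(10d))/2$, and Lemma 1 gives $F_2(X)\le1.2/1.4$. The optimal value is therefore at most $1-1/(10d)$.

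The graph has $O(|\Omega|)$ edges, and its largest weight $W$ is $O(1/|\Omega|)$. We use a weighted form of vertex splitting (compare [2]). Replace a vertex $v$ by a path $v'uv''$, and divide its neighbors between $v'$ and $v''$. Give $v'$ the weights of $v$, and give $u$ and $v''$ weight $W$ in both scenarios.

Selecting both $v'$ and $v''$ corresponds to selecting $v$ and gaining $W$. Every other selection from the path has weight at most $W$, and selecting $u$ alone is always feasible. The operation thus increases the optimal value and both numbers $F_s^*$ by exactly $W$. It also preserves bipartiteness and the largest weight.

With $O(|\Omega|)$ splittings, we first reduce all degrees to at most three and then subdivide every edge $2h$ times. The resulting graph has the required form. The total increase is a known number $\Lambda=O(1)$, and an approximation scheme would distinguish $\Lambda+1$ from $\Lambda+1-1/(10d)$. □

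### 3.2 Independent sets with few edges between them

We now turn to the algorithms. Part (a) of the next lemma is the sampling argument of [8].

**Lemma 2.** *Let $\pi$ be a probability distribution on an independent set $X$, and let $0<\delta<1$. Call a vertex $v$ bad if $\pi(N(v))\ge\delta$.*

*(a) Some $D\subseteq X$ with $|D|\le\lceil\delta^{-1}\ln(2n)\rceil$ contains a neighbor of every bad vertex.*

*(b) Suppose that $G$ excludes as induced subgraphs a bipartite graph and a thick split graph, each with at most $h$ vertices. There are $L$ and $b$, depending only on $h$ and $\delta$, and a set $D\subseteq X$ with $|D|\le L$, such that every independent set disjoint from $N(D)$ has fewer than $b$ bad vertices.*

**Proof:** For (a), sample the stated number of vertices from $\pi$ and apply a union bound.

For (b), choose $r$ such that every graph on $r$ vertices has a clique or an independent set of size $h$. By the bipartite Ramsey theorem, there is a $t$ such that any $r$ disjoint sets of size $t$ have subsets of size $h$ that are pairwise complete or anticomplete. Put $d=h2^r$.

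Given $x_1,\dots,x_{2L}\in X$, call $I\subseteq\{1,\dots,2L\}$ a *trace* if there is an independent set of $t$ vertices, each adjacent to $x_i$ exactly for $i\in I$. We claim that the traces do not shatter any $d$ positions, that is, they do not cut out all subsets of those positions.

Suppose that they do. These positions then hold distinct vertices. Label them by subsets of $\{1,\dots,r\}$, using each label $h$ times. For each $i\le r$, take an independent $t$-set $J_i$ whose members are adjacent to exactly those labeled vertices whose label contains $i$. The sets $J_i$ are disjoint from each other and from $X$.

By the choice of $t$ and $r$, some $h$ of them have $h$-element subsets that are all pairwise anticomplete or all pairwise complete. Together with the labeled vertices, these contain every bipartite graph on at most $h$ vertices in the first case, and every thick split graph on at most $h$ vertices in the second. This proves the claim. By the Sauer–Shelah lemma, there are at most $(2L+1)^d$ traces.

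Choose $L$ with $\delta L\ge16$ and $(2L+1)^d2^{-\delta L/2}<1/2$, and put $b=t2^{L+1}$. Suppose that (b) fails, and sample $x_1,\dots,x_{2L}$ independently from $\pi$. After the first $L$ samples, choose an independent set of $b$ bad vertices with no neighbor among them.

By Chebyshev's inequality, each chosen vertex is adjacent to at least $\delta L/2$ of the last $L$ samples with probability at least $3/4$. With probability at least $1/2$, this holds for at least $b/2$ of them, and then $t$ of these have the same adjacencies to the sample. So with probability at least $1/2$, some trace of size at least $\delta L/2$ lies in the second half.

Now exchange $x_i$ and $x_{L+i}$ with probability $1/2$, independently for each $i$. The distribution is unchanged, and a given trace of that size ends in the second half with probability at most $2^{-\delta L/2}$. A union bound contradicts the choice of $L$. □

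The graphs of Theorems 1 and 2 always exclude a bipartite graph. In Theorem 1 it is $H$ with every edge subdivided once, and in Theorem 2 it is $H$ itself.

Fix a rational $\varepsilon\le1/8$. To compute a cover, we try all target vectors whose entries are zero or powers of $1+\varepsilon$ between 1 and the total weight. There are polynomially many, and the restriction loses a factor $1+\varepsilon$. We drop the scenarios with target zero and divide the other weights by their targets. We may thus assume that

$$\text{some independent set } X \text{ satisfies } F_s(X)\ge1\text{ for all }s\in S. \tag{1}$$

For an independent set $X_0$, define
$$S_0=\{s:F_s(X_0)<(1-\varepsilon)\alpha\},\qquad u^s=\frac{w^s}{\alpha\,(1-F_s(X_0))}\quad(s\in S_0).$$
If $Z$ is an independent set disjoint from $N[X_0]$ and $c\le1-\varepsilon$, then

$$u^s(Z)\ge c\ \text{ for all }s\in S_0\quad\Longrightarrow\quad F_s(X_0\cup Z)\ge c\alpha\ \text{ for all }s\in S. \tag{2}$$

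A *load* is a family $y=(y^s)_{s\in S_0}$ of functions with $0\le y^s\le u^s$, such that $|y|=\sum_sy^s$ is supported on an independent set disjoint from $N[X_0]$. It records an independent set and the part of its weight that we intend to use.

Let $C\ge k/\varepsilon$ and $m\ge kC^2/\varepsilon^2$ be fixed powers of two, and put $M=kC$.

**Proposition 3.** *Assume (1) and fix $0<\gamma\le1$. Using an $\alpha$-oracle, we can find an independent set $X_0$ and loads $y_1,\dots,y_m$ such that*

$$|y_i|(V)\le M,\qquad |y_i|(v)\le\gamma,\qquad e(|y_i|,|y_j|)\le\gamma\qquad\text{for all }i,j,v, \tag{3}$$

$$\frac1m\sum_{i=1}^my_i^s(V)\ge1-4\varepsilon\qquad\text{for all }s\in S_0. \tag{4}$$

*The time is $n^{O(\log n)}$. It is polynomial if $G$ excludes a fixed bipartite graph and a fixed thick split graph as induced subgraphs.*

**Proof:** Put $\delta=\varepsilon\gamma/(kmM^2)$. Take $b$ from Lemma 2(b) in the polynomial case, and take $b=1$ otherwise. Let
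$$\sigma=\min\{\gamma,\varepsilon/b\},\qquad \ell=\lceil k/(\varepsilon\sigma)\rceil,\qquad m_0=m-km/C.$$
We run Algorithm 1 for all possible guesses and keep an output that satisfies (3) and (4). There are at most $m$ rounds, so the number of runs is as claimed.

**Algorithm 1** Construction of the loads

1. Guess an independent set $X_0$ with $|X_0|\le k\ell$, and a set $D$ of the size allowed by Lemma 2.
2. Let $U$ consist of the vertices $v\notin N[X_0]\cup N(D)$ with $\sum_su^s(v)\le\sigma$. Make every $s\in S_0$ *active*, with deficit $\Delta_s=0$.
3. **While** some scenario is active and fewer than $m_0$ ordinary rounds have been run:
   - Let $\theta$ be the probability vector on the active scenarios proportional to $\max\{\Delta_s,0\}$, or the uniform vector if all these numbers vanish.
   - Call the oracle on $G[U]$ with weights $\sum_s\theta_su^s$. Guess fewer than $b$ vertices of its answer, delete them, and call the rest $Y$.
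   - **If** $u^s(Y)\ge C$ for some active $s$ (*special round*), choose one such $s$. Put $y^s=Cu^s/u^s(Y)$ on $Y$, output $m/C$ copies of $y$, and make $s$ inactive.
   - **Else** (*ordinary round*), put $y^s=u^s$ on $Y$ and add $1-2\varepsilon-u^s(Y)$ to $\Delta_s$, for every active $s$. Output $y$.
   - In both cases, all other entries of $y$ are zero. Delete from $U$ every $v$ with $|y|(N(v))>\gamma/M$.
4. Add zero loads until there are $m$ loads.

Every run satisfies (3). The first two bounds are immediate. The third follows from the update of $U$ for loads from different rounds, and from independence for copies of the same load.

We now give guesses for which (4) holds. Let $X_0$ consist of the $\ell$ heaviest vertices of $X$ in each scenario, or all of $X$ if $|X|\le\ell$. Put $X_1=X\setminus X_0$. If $S_0$ is empty, there is nothing to prove.

For $s\in S_0$ we have $u^s(X_1)\ge1/\alpha$ and $1-F_s(X_0)>\varepsilon$. Every $v\in X_1$ has $w^s(v)\le F_s(X_0)/\ell<\alpha/\ell$, and hence $\sum_su^s(v)\le\sigma$.

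Let $\pi$ be the average over $s\in S_0$ of the distributions $u^s/u^s(X_1)$ on $X_1$. Choose $D\subseteq X_1$ by Lemma 2, so that initially $X_1\subseteq U$. In each round, guess the bad vertices of the oracle's answer. Then $e(\pi,|y|)\le\delta M$.

By Markov's inequality, a round deletes $\pi$-measure at most $\delta M^2/\gamma$ from $U$. All rounds together delete at most $\varepsilon/k$, so $u^s(X_1\cap U)\ge(1-\varepsilon)/\alpha$ for all $s\in S_0$ throughout. The oracle therefore returns weight at least $1-\varepsilon$. Deleting the bad vertices costs at most $b\sigma\le\varepsilon$, which gives
$$\sum_s\theta_su^s(Y)\ge1-2\varepsilon.$$

Let $\Delta^+$ be the positive part of the vector of active deficits. In an ordinary round, the increment of the deficits has non-positive inner product with $\Delta^+$ and squared norm at most $kC^2$. So $\|\Delta^+\|^2$ grows by at most $kC^2$. It does not grow in a special round.

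A scenario that is active at the end thus has deficit at most $C\sqrt{km}\le\varepsilon m$. It receives total weight at least $(1-2\varepsilon)m_0-\varepsilon m\ge(1-4\varepsilon)m$. An inactive scenario receives weight $m$ in its special round. □

### 3.3 Excluding an induced minor from the bipartite subgraphs

We use the following result [16, Theorem 1.1]. For fixed $H$, a randomized polynomial-time algorithm takes a graph $\Gamma$ without $H$ as an induced minor and finds $O(\sqrt{|E(\Gamma)|})$ vertices whose deletion leaves components with at most $\frac23|V(\Gamma)|$ vertices. We need a weighted consequence.

**Lemma 3.** *For every graph $H$ and all $M',\eta>0$ there is a $\gamma'>0$ with the following property. Let $\Gamma$ exclude $H$ as an induced minor. Let $\mu$ be positive rational vertex weights of total at most $M'$ with $\sum_v\mu(v)\mu(N[v])\le\gamma'$. In randomized polynomial time we can find a set $R$ such that $R$ and every component of $\Gamma-R$ have weight at most $\eta$.*

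**Proof:** Let $\gamma'\le1$ and $a=\lceil|V(\Gamma)|/\gamma'\rceil$. Replace each vertex $v$ by a clique of $\lceil a\mu(v)\rceil$ copies, making the cliques of adjacent vertices complete to each other. The resulting graph $\Gamma^*$ has at most $(M'+1)a$ vertices and at most $(2M'+2)\gamma'a^2$ edges.

Let $H'$ be $H$ with every edge subdivided once. Suppose that $\Gamma^*$ has $H'$ as an induced minor, and project the branch sets to $\Gamma$. We obtain connected sets $B_x$ for $x\in V(H)$ and $B_{xy}$ for $xy\in E(H)$. Sets that correspond to non-adjacent vertices of $H'$ are anticomplete. For each edge $xy$, take a shortest path from $B_x$ to $B_y$ within $B_x\cup B_{xy}\cup B_y$, and add its interior to one of $B_x,B_y$. This exhibits $H$ as an induced minor of $\Gamma$, a contradiction.

We may therefore apply the separator theorem to $\Gamma^*$, repeatedly, until every component has at most $\eta a/2$ vertices. The number of applications is bounded in terms of $M'$ and $\eta$. For small $\gamma'$, the union $R^*$ of the separators has at most $\eta a/2$ vertices.

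Let $R$ consist of the vertices with all copies in $R^*$, so that $\mu(R)\le\eta$. The surviving copies of a component of $\Gamma-R$ lie in one component of $\Gamma^*-R^*$. Its weight is thus at most $\eta/2+|R^*|/a\le\eta$. □

**Proof of Theorem 1:** Put $\eta=\varepsilon/((k+1)\log_2m)$ and $M'=mM$, and take $\gamma'\le1$ from Lemma 3. Apply Proposition 3 with $\gamma=\gamma'/(m^2(M+1))$. We merge the loads in pairs along a complete binary tree. At each vertex of $G$, a merged load will be zero or agree with one of its two inputs.

Consider two inputs $y,y'$ and put $\mu=|y|+|y'|$. The support of $\mu$ induces a bipartite graph $\Gamma$. Since $\mu\le\sum_i|y_i|$, condition (3) gives
$$\mu(V)\le M',\qquad \sum_v\mu(v)\mu(N[v])\le m^2M\gamma+m^2\gamma=\gamma'.$$
Take $R$ from Lemma 3, and let $Q_1,\dots,Q_p$ be the components of $\Gamma-R$. Compute an extreme point of the set of $\lambda\in[0,1]^p$ satisfying
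$$\sum_{i=1}^p\big(\lambda_i-\tfrac12\big)\big(y^s(Q_i)-y'^s(Q_i)\big)=0\qquad(s\in S_0).$$
It has at most $k$ fractional coordinates.

Let $y''$ equal $y$ on the components with $\lambda_i=1$, equal $y'$ on those with $\lambda_i=0$, and vanish elsewhere. Its support is independent, and
$$y''^s(V)\ge\tfrac12\big(y^s(V)+y'^s(V)\big)-(k+1)\eta\qquad(s\in S_0).$$

After $\log_2m$ levels, one load remains. By (4), its support $Z$ satisfies $u^s(Z)\ge1-5\varepsilon$ for all $s\in S_0$. We put $X_0\cup Z$ on the list. The theorem follows from (2) after rescaling $\varepsilon$. □

The next standard observation shows that Theorem 1 applies when a tripod forest is forbidden.

**Lemma 4.** *If $H$ is a tripod forest, then the $H$-free bipartite graphs exclude a fixed induced minor.*

**Proof:** Let $h=|V(H)|$. Then $H$ is an induced subgraph of the disjoint union of $h$ subdivided claws with legs of length $h$. We exclude the same union with legs of length $h+1$. Branch sets of different components are anticomplete, so it suffices to treat one claw.

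Let $B_0$ be its central branch set. Within the branch sets of leg $i$, take a shortest path $P_i$ from $N(B_0)$ to the last branch set. It has at least $h+1$ vertices, and only its first vertex $p_i$ has a neighbor in $B_0$.

Let $Q$ be a shortest path from $p_1$ to $p_3$ with interior in $B_0$. Within $B_0\cup\{p_2\}$, take a shortest path from $p_2$ to a vertex $z$ with a neighbor on $Q$. If $z$ has only one neighbor on $Q$, these paths form an induced subdivided claw centered at that neighbor. Otherwise its first and last neighbors on $Q$ are non-adjacent, because there is no triangle. Deleting the part of $Q$ between them leaves an induced subdivided claw centered at $z$. In both cases all legs have length at least $h$. □

### 3.4 Excluding a forest

The existence of the sets in the next proposition is due to Scott, Seymour and Spirkl [22]; we show that they can be found in polynomial time. The use of blocks that are stable under shrinking, and the distinction according to which blocks can be covered first, come from [9, 22]. Our proof uses compactness and gives no explicit constant.

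**Proposition 4.** *For every forest $H$ there are $c>0$ and a polynomial-time algorithm for the following task. Given an $H$-free bipartite graph with sides $A,B$ of size $n$ each and maximum degree at most $cn$, find anticomplete sets $A'\subseteq A$ and $B'\subseteq B$ of size at least $cn$ each.*

**Proof:** Let $T_0$ be a single root. Form $T_{i+1}$ by joining the roots of two copies of $T_i$ and keeping one of them as the root. Every forest is an induced subgraph of some $T_r$; fix such an $r\ge1$ for $H$. Define $m_r=1$ and $m_i=(i+3)m_{i+1}$ for $0\le i<r$. Put $q=m_0$ and $L=4qr+1$.

*Compactness.* Suppose that the proposition is false, and list the countably many polynomial-time algorithms. For each $j$ there is an $H$-free bipartite graph $\Gamma_j$, with sides of size $n_j$ and maximum degree at most $n_j/j$, on which none of the first $j$ algorithms finds anticomplete sets of size at least $n_j/j$ in the two sides. Otherwise, running these $j$ algorithms would prove the proposition with $c=1/j$. For large $j$ the graph $\Gamma_j$ must have an edge, so $n_j\ge j$.

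Fix a non-principal ultrafilter on the indices $j$. Limits are taken along it, and statements about the graph are meant for a set of indices belonging to it. We omit the index $j$. A choice among finitely many alternatives can be taken independent of $j$.

A vertex set is *constructed* if one polynomial-time algorithm produces it from each $\Gamma_j$. A constructed set $P$ is *big* if $\lim|P|/n>0$. Any fixed number of polynomial-time operations on constructed sets produces constructed sets. All degrees are $o(n)$, and the choice of $\Gamma_j$ gives:

> $(\ast)$ No big subset of $A$ is anticomplete to a big subset of $B$.

*Blocks and tasks.* Divide each side into a sufficiently large constant number of big *blocks*, arranged in a linear order. A *shrinking* replaces every block by a big subset of itself.

A *task* consists of a source block $P$ on one side and $2q+1$ blocks on the other. The middle one, $Q$, is the *target*, and the others are *protected*. A *solution* is a constructed set $X\subseteq P$ such that $Q\cap N(X)$ is big and $Q'\setminus N(X)$ is big for every protected $Q'$.

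A task is *free* if it has a solution after every shrinking, and *blocked* if it has no solution. Both properties survive shrinking, and a task that is not free becomes blocked after some shrinking. We may thus assume that every task is free or blocked. By the product Ramsey theorem, we can retain $2qL$ blocks per side so that all tasks with source on the same side have the same status.

*Case 1: the tasks with source on one side, say $B$, are free.* Declare $q$ blocks on each side *live*, avoiding the first $q$ and last $q$ blocks of $A$. For each live block $P$ we maintain a rank $\rho(P)$ and a constructed set $Y_P$ disjoint from $P$, such that:

- the sets $P\cup Y_P$ are pairwise disjoint;
- $Y_P$ is anticomplete to $P'\cup Y_{P'}$ for every other live block $P'$;
- each $v\in P$ is the root of an induced $T_{\rho(P)}$ in $\{v\}\cup Y_P$.

Initially all ranks are zero and all $Y_P$ are empty.

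Let $P,Q$ be live blocks on opposite sides with $\rho(Q)\le\rho(P)$. Suppose that $X\subseteq P$ is constructed, that $Q\cap N(X)$ is big, and that $Q'\setminus N(X)$ is big for every other live block $Q'$ on the side of $Q$. To *attach* $P$ to $Q$, we shrink these blocks to the stated subsets, add $X\cup Y_P$ to $Y_Q$, discard $P$ and increase $\rho(Q)$ by one. The three conditions are preserved. In particular, if $v\in Q$ has a neighbor $x\in X$, then $vx$ is the only edge between their trees.

A live block of $B$ can be attached to any live block of $A$ of no larger rank, because the outer blocks of $A$ complete the required free task.

A live block $P$ of $A$ can be attached to *some* live block of $B$, provided that none has larger rank. To see this, add the vertices of $P$ to $X$ one at a time until $N(X)$ contains half of a live block. This happens by $(\ast)$, and the last vertex has only $o(n)$ neighbors.

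We proceed in phases $i=0,\dots,r-1$. Phase $i$ starts with $(i+1)m_i$ live blocks of rank $i$ in $A$, and $m_i$ live blocks of rank at most $i$ in $B$. Repeat the following $m_i-m_{i+1}$ times: attach rank-$i$ blocks of $A$ until some live block of $B$ has rank $i$, and then attach that block to a rank-$i$ block of $A$.

The attachments to $B$ use at most $im_i$ blocks of $A$, and fewer than $m_i$ are used as targets, so enough blocks are available. Discard the remaining rank-$i$ blocks of $A$. We are left with $(i+2)m_{i+1}$ blocks of rank $i+1$ in $A$ and $m_{i+1}$ blocks in $B$, as the next phase requires. The last phase produces an induced $T_r$, a contradiction.

*Case 2: all tasks are blocked.* On each side, let level 1 consist of the first $q$ and last $q$ blocks, level 2 of the next $q$ from each end, and so on up to level $L$.

For a block $P$ and $0\le t\le L$, let $f(P,t)$ be the largest $i$ such that, after every shrinking, there is an induced $T_i$ with the following placement:

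- its root lies in $P$;
- its other vertices on the side of $P$ lie in higher-numbered levels than $P$;
- its vertices on the opposite side lie in levels greater than $t$.

We have $0\le f(P,t)<r$, and $f$ is non-increasing in $t$. Shrinking cannot decrease these numbers. After a shrinking that maximizes their sum, no further shrinking changes them.

Each of the $4qL$ blocks has fewer than $r$ values of $t$ with $f(P,t-1)>f(P,t)$. Since $L^2>4qLr$, there are levels $a,b\in\{1,\dots,L\}$ such that
$$f(P,b-1)=f(P,b)\quad\text{and}\quad f(Q,a-1)=f(Q,a)$$
for all level-$a$ blocks $P$ of $A$ and all level-$b$ blocks $Q$ of $B$. Call these $4q$ blocks *root blocks*, and write $i(P)$ for the displayed value of a root block $P$. Call a vertex *deep* if it lies in a level greater than $a$ of $A$ or in a level greater than $b$ of $B$.

By shrinking once for each root block, we ensure:

> $(\ast\ast)$ No root block $P$ contains the root of an induced $T_{i(P)+1}$ whose other vertices are deep or lie in root blocks of the opposite side.

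A *bundle* consists of one induced $T_{i(P)}$ for each root block $P$, rooted in $P$ and with all other vertices deep. Trees in the same bundle may overlap. Bundles have bounded size, so we can greedily construct a maximal family $\mathcal B$ of pairwise vertex-disjoint bundles. We have $\lim|\mathcal B|/n>0$. Otherwise, deleting their vertices would be a shrinking, after which another bundle would exist.

Two distinct bundles *touch* if an edge joins them. One *hits* the other if it contains a neighbor of a deep vertex of the other. In every touching pair, at least one bundle hits the other. Indeed, if neither did, an edge between two roots would be the only edge between their trees. The root with the smaller value $i(P)$, or either root in case of equality, would then violate $(\ast\ast)$.

Start with $\mathcal R=\mathcal B$. While $|\mathcal R|\ge|\mathcal B|/2$ and $\mathcal R$ contains a touching pair, select a bundle in $\mathcal R$ that touches $t\ge1$ members of $\mathcal R$ and hits at least $t/2$ of them. Such a bundle exists by double counting. Remove it and these $t$ members from $\mathcal R$. Each step removes $o(n)$ bundles, and at least a quarter of them are hit.

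If the process stops with $|\mathcal R|\ge|\mathcal B|/2$, no two remaining bundles touch. The roots in $A$ of one half of $\mathcal R$ and the roots in $B$ of the other half then contradict $(\ast)$.

Otherwise, let $X$ be the union of the selected bundles. At least $|\mathcal B|/8$ bundles were hit, so for some source block $P$ and some deep block $Q$, the set $Q\cap N(X\cap P)$ is big. Every root block has at least $|\mathcal R|\ge|\mathcal B|/2-o(n)$ vertices outside $N(X)$. Hence $X\cap P$ solves the task with target $Q$ that protects the $2q$ root blocks on the side of $Q$. This contradicts the assumption of Case 2. □

**Proof of Theorem 2:** Let $H'$ be the forest obtained by attaching a new leaf to every vertex of $H$. No two vertices of $H'$ have the same neighborhood, so every blow-up of $G$ is $H'$-free. Let $c_0\le1$ be a rational constant given by Proposition 4 for $H'$, and put $c=c_0/32$.

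We first derive a weighted statement. Let $\mu,\nu$ be probability distributions on independent sets of $G$ with $e(\mu,\nu)\le c$. Discard from the support of $\mu$ all $v$ with $\nu(N(v))>c_0/8$, and do the same with $\mu$ and $\nu$ exchanged. Each distribution loses at most $1/4$.

Take $\lfloor4n\mu(v)\rfloor$ copies of each remaining vertex of the first support. This gives at least $2n$ copies, of which we keep exactly $2n$. Do the same for $\nu$. The resulting bipartite graph is $H'$-free and has maximum degree at most $c_0n/2$. Proposition 4 thus yields subsets $A',B'$ of the two supports, with no edge between them, such that $\mu(A'),\nu(B')\ge c_0/2\ge c$.

Now apply Proposition 3 with $\varepsilon=1/8$ and $\gamma=c^{2k+1}/4$. By (4), for each $s\in S_0$ we can choose $i$ such that $\mu_s=y_i^s$ has total weight at least $1/2$.

For each pair of scenarios in turn, normalize the two current functions, apply the weighted statement, and restrict the functions to the resulting subsets. Each function is restricted at most $k-1$ times, so its total stays at least $c^{k-1}/2$. By (3), the normalized functions always satisfy $e(\mu,\nu)\le4\gamma/c^{2k}=c$.

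The union $Z$ of the final supports is independent, and $u^s(Z)\ge c^{k-1}/2$ for all $s\in S_0$. By (2), and allowing for the factor $9/8$ lost on the targets, we obtain a $c^k\alpha$-cover. □

### 3.5 The classification

**Proof of Theorem 3:** The positive statements follow from Theorem 1 with Lemma 4, and from Theorem 2.

Let $h$ be the largest number of vertices of a member of $\mathcal F$. If $\mathcal F$ contains no tripod forest, the graphs of Proposition 2 are $\mathcal F$-free. If it contains no forest, so are the graphs of Proposition 1. These graphs are bipartite, so a minimum-cut computation provides an exact oracle in polynomial time. For $k>2$, we repeat a scenario. □

**Corollary 1.** *Fix a finite family $\mathcal F$ and $k\ge2$, and assume Hypothesis A. On $\mathcal F$-free perfect graphs, AbRMWIS has a randomized quasi-polynomial approximation scheme if and only if $\mathcal F$ contains a tripod forest. It has a constant-ratio quasi-polynomial algorithm if and only if $\mathcal F$ contains a forest. On $\mathcal F$-free bipartite graphs, both statements hold with polynomial time.*

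**Proof:** MWIS is polynomially solvable on perfect graphs [11]. Bipartite graphs are perfect and exclude the split graph $K_3$. □

**Corollary 2.** *For a constant number of scenarios, AbRMWIS has the following randomized algorithms:*

1. *a polynomial-time approximation scheme on fork-free graphs, and hence on claw-free graphs;*
2. *a quasi-polynomial approximation scheme on graphs that exclude a fixed induced minor, and on graphs that exclude a fixed tripod forest as an induced subgraph;*
3. *a polynomial-time algorithm with ratio $\Omega(1/\log\log n)$ on the intersection graph of $n$ given axis-parallel rectangles.*

**Proof:** Apply Theorem 1 and Lemma 4, using the MWIS algorithms of [18], of [5, 8] and of [6], respectively. The fork, a claw with one edge subdivided, is both a tripod forest and a split graph.

Rectangle graphs are string graphs, so they exclude the subdivided $K_5$ as an induced minor (see [16]). They also exclude a split graph, because only $O(p^4)$ subsets of $p$ given rectangles arise as the set met by another rectangle. □

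## 4 Min-max regret

A cover approximates every independent set in all scenarios at once, so it also gives an additive guarantee for ReRMWIS.

**Proposition 5.** *Fix a finite family $\mathcal F$ and $k\ge2$. If $\mathcal F$ contains a tripod forest, then for every $\varepsilon>0$ a randomized algorithm with an exact oracle solves ReRMWIS on $\mathcal F$-free graphs up to an additive error $\varepsilon\max_sF_s^*$, within the time bounds of Theorem 1. Otherwise, under Hypothesis A, no quasi-polynomial scheme has this guarantee, even on $\mathcal F$-free bipartite graphs with two scenarios.*

**Proof:** For the first statement, compute the numbers $F_s^*$ and a $(1-\varepsilon)$-cover, and return a member with the smallest maximum regret. If $X$ is optimal, some member $Z$ satisfies $F_s(Z)\ge F_s(X)-\varepsilon F_s^*$ for all $s$.

For the second statement, use the instances from the proof of Proposition 2. They have $F_1^*=\Lambda+2$ and $F_2^*=\Lambda+2^d/1.4$. Multiply the second scenario by $\kappa=(2^d/1.4-1)^{-1}<1$. A YES instance has optimal regret at most 1, and a NO instance has optimal regret at least $1+\kappa/(10d)$. Since $\max_sF_s^*=O(1)$, a scheme with the stated guarantee would distinguish them. □

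## 5 Conclusions

For a constant number of scenarios, and under Hypothesis A, we have determined on which finitely defined graph classes approximation guarantees for MWIS carry over to the absolute robustness criterion in quasi-polynomial time. The loss can be made arbitrarily small exactly when a tripod forest is forbidden, and it is bounded exactly when a forest is forbidden. In both cases the obstruction lies in the bipartite members of the class, although the deterministic problem is easy on them.

Two questions remain open. We do not know whether the reductions can run in polynomial time on classes that contain all thick split graphs. We also do not know whether the factor $c_H^{\,k}$ in Theorem 2 can be made independent of the number of scenarios.
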